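# The Exact Value of Repeated Knockoff Draws for Controlled Training Data Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based training data detection compares a text with its paraphrases in order to control the false discovery rate (FDR) without a validation set. More paraphrases should give more evidence, but it has not been known how much, or how they should be drawn. We answer both questions exactly. For every budget of $m$ calls to a black-box knockoff sampler, exact or imperfect, we give a formula for the largest expected log e-value that any valid adaptive procedure can achieve. The optimum is attained by the **C**hained **K**nockoff **D**etector (CKD), which keeps one current text and occasionally replaces it by its latest paraphrase. Repeatedly paraphrasing the original yields at most one bit of evidence, and ranking it among exchangeable copies yields at most $\log_2(m+1)$ bits. A chain can yield $m$ bits, and no procedure yields more than $m+\log_2(em)$. For documents with many passages, the same formula is the sharp threshold between full power and no power at exponentially small FDR.

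## 1 Introduction

Large language models (LLMs) are trained on corpora that their developers seldom disclose, and owners of text need ways to establish that their work was used. A list of allegedly used documents carries little weight unless its FDR is bounded. To obtain such a bound, Hu et al. (2025) proposed the knockoff-based detector KTD. It treats a paraphrase as a knockoff of the candidate text, so it needs no validation set of known non-members. Its central idea is that repeated draws help. KTD compares the score of a text with the average score of $m$ paraphrases, aiming at vanishing FDR and full power as $m$ grows.

This raises a basic question: **what are $m$ calls to a knockoff sampler worth?** The knockoff property says only that a text and *one* paraphrase are exchangeable. It does not make the averaged statistic symmetric (Remark 1). Valid Monte Carlo tests are available, but their p-values are at least $1/(m+1)$. Moreover, an auditor may paraphrase earlier paraphrases, branch, backtrack and stop adaptively, and an answer has to cover all such strategies.

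In this paper we give that answer. Suppose that member texts have law $\mu$ and the paraphraser is a Markov kernel $K$. We prove that the largest expected log e-value obtainable with $m$ calls on average is

$$
G(m)=\inf_{(p,Q)}\Big\{D(\mu\otimes K\,\|\,p\otimes Q)+(m-1)\max_x D(K_x\|Q_x)\Big\},
$$

where $(p,Q)$ ranges over the text laws and paraphrasers that have the knockoff property. The upper bound is a change of measure. The main step is to show that the convex dual of this bound describes the expected transition counts of a single accept-or-reject chain, and that the chain attains the bound with no loss.

Our contributions are the following.

1. We introduce CKD, which controls the FDR in finite samples under pairwise exchangeability alone. It allows any score, any dependence between candidates, and a bounded imperfection of the paraphraser.
2. We prove that CKD is exactly optimal among all adaptive procedures at every budget (Theorem 1). It follows that the capacity of a knockoff sampler is one bit per call.
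3. We show that $G(m)$ is the sharp FDR exponent for documents with many passages, and that it is achievable without knowing $\mu$ or $K$ (Theorem 2). We also compute the full trade-off between calls and evidence in a word-substitution model (Theorem 3).

## 2 Related Work

### 2.1 Training Data Detection in LLMs

Scores based on token probabilities (Shi et al., 2024) or neighboring texts (Mattern et al., 2023) come without error guarantees. Zhang et al. (2024) explain why their false positive rates are hard to bound. Conformal methods give guarantees by using a calibration set of non-members (Liu et al., 2026; Cooper et al., 2026). We keep the setting of Hu et al. (2025), in which the paraphraser is the only source of calibration.

### 2.2 Knockoffs and Monte Carlo Tests

Knockoffs are due to Barber & Candès (2015) and Candès et al. (2018). Several draws have been used by requiring joint exchangeability (Gimenez & Zou, 2019) or by aggregating separate runs (Nguyen et al., 2020; Ren & Barber, 2024). Our measure of imperfection is a worst-case version of the one in Barber et al. (2020).

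A knockoff sampler for one text is a reversible Markov kernel, so the closest work is on Markov chain significance tests (Besag & Clifford, 1989; Chikina et al., 2017; Howes, 2023; Barber & Ramdas, 2026). These rank the observation among simulated states. Dombowsky et al. (2026) turn the Besag–Clifford construction into e-values that are nearly log-optimal in the limit of many draws and good mixing. Those e-values are at most $m+1$, so they need exponentially many draws in the amount of evidence. Table 1 summarizes the comparison.

**Table 1: Algorithmic properties**

| Property | Single knockoff | Multi-knockoff ranks | Besag–Clifford | CKD |
|---|---|---|---|---|
| Needs only pairwise exchangeability | ✓ | ✗ | ✓ | ✓ |
| Attainable bits of evidence for one text | $1$ | $\le\log_2(m+1)$ | $\le\log_2(m+1)$ | about $m$ |
| Optimal at every budget | ✗ | ✗ | ✗ | ✓ |

Several of our tools are borrowed. Weighting a path by the probability of its reversal comes from fluctuation theorems and annealed importance sampling (Crooks, 1998; Neal, 2001; Burda et al., 2015), and freely chosen backward kernels come from Del Moral et al. (2006). Proposition 1 is a variant of that device. Harrison (2012) obtains valid tests from importance weights. The expected-log criterion follows Grünwald et al. (2024) and Larsson et al. (2025), who treat a fixed experiment. Our upper bound and pilot step follow Chernoff (1959). To our knowledge, the optimality of chains and the exact formula are new.

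## 3 Background

**Notation.** Texts belong to a finite set $\mathcal X$. For a kernel $K$, let $K_x=K(x,\cdot)$ and $(\mu\otimes K)(x,y)=\mu(x)K(x,y)$. We write $D$ for Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. For a nonnegative array $a$, let $|a|=\sum a$ and $h(a)=-\sum a\log a$. Logarithms are natural unless marked otherwise.

**Problem Definition.** We are given a model $\theta$ and candidates $X_1,\dots,X_n$. An unknown fixed set $\mathcal D_{\rm train}\subset[n]$ indexes the members. For a selected set $\hat{\mathcal S}$,

$$
\mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal S}\setminus\mathcal D_{\rm train}|}{|\hat{\mathcal S}|\vee1},\qquad
\mathrm{Power}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm train}|}{|\mathcal D_{\rm train}|\vee1}.
$$

**Paraphrasers.** An *environment* is a pair $(p,Q)$. The candidate has law $p$, and each call to the paraphraser at a text $x$ returns a fresh draw from $Q_x$. Different candidates may have different environments. Fix $\Gamma\ge1$ and put $\gamma=\log\Gamma$.

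**Definition 1.** *The null class $\mathcal N_\Gamma$ consists of the environments with*

$$
p(x)Q(x,y)\le\Gamma\,p(y)Q(y,x)\qquad\text{for all }x,y. \tag{1}
$$

**Assumption 1.** *Conditionally on $\theta$, the environment of each non-member lies in $\mathcal N_\Gamma$.*

For $\Gamma=1$, this says that a non-member and one paraphrase are exchangeable given $\theta$. It holds when paraphrases are Model-X knockoffs and non-members satisfy $X_j\perp\theta\mid\mathbf X_{-j}$, as in the framework of Hu et al. (2025). Taking $\Gamma>1$ allows imperfect paraphrasers.

**Auditors.** Fix $\theta$. An *auditor* sees a candidate $X$ and calls the paraphraser at $X$. It may then make further calls at arbitrary texts, adaptively and with randomization. After $N$ calls in total it outputs $E\ge0$, with $E=0$ if it never stops. It is *valid* if $\mathbb E_{p,Q}E\le1$ for every $(p,Q)\in\mathcal N_\Gamma$, that is, if $E$ is an e-value. Requiring the first call to be at $X$ costs any strategy at most one call.

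## 4 Methodology

We first describe the two stages of CKD, knockoff generation and statistic calculation. We then state its optimality. All proofs are in Appendix A.

### 4.1 CKD: A Chained Knockoff Framework

**Motivation.** Let $\Gamma=1$. Compare a non-member with one paraphrase, record which scores higher, and toss a fair coin to decide which of the two to keep. The kept text has the original law and is independent of the recorded sign. It can therefore be tested again as if it were new. CKD generalizes this step by letting the coin depend on the texts.

**Remark 1.** Keeping the original text throughout does not have this effect. Let the scores $Z,\tilde Z^{(1)},\tilde Z^{(2)}$ be i.i.d. Bernoulli$(2/3)$, and let $W=Z-(\tilde Z^{(1)}+\tilde Z^{(2)})/2$. Then $\mathbb P(W>1/4)=10/27$, whereas $\mathbb P(W<-1/4)=8/27$. Thus the symmetry stated in Lemma 1 of Hu et al. (2025) can fail even for perfect knockoffs. We do not rely on their theorems.

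#### 4.1.1 Knockoff Generation

Start at $x_1=X$. Step $t$ has three parts.

1. Draw a paraphrase $y_t$ of $x_t$.
2. Choose $\sigma_t\in\{0,1\}$. Set $(x_t',y_t')=(y_t,x_t)$ if $\sigma_t=1$ (a *swap*), and $(x'_t,y'_t)=(x_t,y_t)$ otherwise.
3. Either stop, or continue from $x_{t+1}=x_t'$.

**Definition 2.** *A rule specifies the probabilities of swapping and of stopping, given the history. It is stationary if these are functions $a(x_t,y_t)$ and $c(x'_t,y'_t)$, respectively. For a rule $F$ and a finished path $\omega=(x_t,y_t,\sigma_t)_{t=1}^N$, let $F(\omega)$ be the product of the probabilities that $F$ gives to the decisions along $\omega$.*

The number $F(\omega)$ involves no probabilities of the paraphraser, so the auditor can compute it.

#### 4.1.2 Knockoff Statistic Calculation

The *reversal* of $\omega$ is

$$
\omega^*=\big((x'_N,y'_N,\sigma_N),\dots,(x'_1,y'_1,\sigma_1)\big).
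$$

It is again a path, and $\omega^{**}=\omega$. CKD takes a forward rule $F$ and a backward rule $B$, both of which may depend on $\theta$. It generates $\omega$ using $F$ and outputs

$$
E=\Gamma^{-\sum_t\sigma_t}\,\frac{B(\omega^*)}{F(\omega)}. \tag{2}
$$

Given these statistics for all candidates, it applies the e-BH procedure (Wang & Ramdas, 2022). That is, it selects the $k$ largest, where $k$ is maximal such that the $k$-th largest is at least $n/(qk)$.

**Proposition 1.** *For every pair of rules, (2) is a valid auditor. Under Assumption 1, CKD has $\mathrm{FDR}\le q$.*

The simplest instance needs only a score $T$, such as the negative gradient norm used by KTD. The *fair-coin chain* makes $m$ steps and swaps with probability $1/2$. Let $\epsilon_t=\operatorname{sign}(T(x_t)-T(y_t))$.

**Proposition 2.** *Consider the fair-coin chain.*

*(a) In any environment in $\mathcal N_1$, the signs $\epsilon_1,\dots,\epsilon_m$ are independent and uniform once ties are broken by fresh coins.*

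*(b) For $\lambda\in[0,1]$, the statistic $E=\Gamma^{-\sum\sigma_t}\prod_t(1+\lambda\epsilon_t)$ has the form (2).*

*(c) Suppose every member satisfies $\mathbb E[\epsilon_t\mid\epsilon_1,\dots,\epsilon_{t-1}]\ge b>0$ for all $t\le m$. With $\lambda=b/2$ and any level $q\ge ne^{-m(b^2/8-\gamma)}$, the power is at least $1-e^{-mb^2/32}$.*

So the FDR and the fraction of missed members can both decay exponentially in $m$, for as long as paraphrasing tends to lower a member's score.

### 4.2 The Exact Optimality of CKD

Let $(\mu,K)$ be the environment of a member, given $\theta$.

**Assumption 2.** *There is a strictly positive law $\pi$ with $(\pi,K)\in\mathcal N_\Gamma$.*

**Remark 2.** This says only that $K$ is a knockoff sampler for some law of unseen text. The member law $\mu$ is arbitrary, and no mixing is assumed.

For real $m\ge1$, define the value of $m$ calls by

$$
G(m)=\sup\big\{\mathbb E_{\mu,K}\log E:\ \text{valid auditors with }\mathbb E_{\mu,K}N\le m\big\}.
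$$

**Theorem 1.** *Under Assumption 2, for every $m\ge1$,*

$$
G(m)=\inf_{(p,Q)\in\mathcal N_\Gamma}\Big\{D(\mu\otimes K\,\|\,p\otimes Q)+(m-1)\max_{x}D(K_x\|Q_x)\Big\}, \tag{3}
$$

*where $0\cdot\infty=0$. The supremum defining $G(m)$ is attained by CKD with a pair of stationary rules.*

**Remark 3.** A null environment can make a member look typical only by changing the paraphraser's behavior, and further calls expose the change. Formula (3) is the cheapest compromise between these two costs. The theorem also shows that branching, backtracking, longer memory and calls at unrelated texts give no advantage.

**Corollary 1.** *Under Assumption 2, the following hold.*

*(a) A valid auditor that makes all its calls at the original text has $\mathbb E_{\mu,K}E\le2$, whatever its budget.*

*(b) If paraphrases are independent redraws, so that $K_x=\pi$ for all $x$, then $G(m)\le1+\log(m+1)$.*

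*(c) In every case $G(m)\le m\log2+\log(em)$. For $\Gamma=1$ and each integer $m$, there are environments in which the fair-coin chain comes arbitrarily close to $m\log2$.*

The gain therefore requires both a moving base text and a paraphraser that stays close to its input. When edits are local, a moderate budget replaces full knowledge of the null law.

**Corollary 2.** *Suppose Assumption 2 holds with $\Gamma=1$. Let the graph $\{(x,y):K(x,y)>0\}$ be connected with diameter $\Delta\ge1$, and let $\delta$ be the smallest positive entry of $K$. If $(m-1)\delta>\Delta$, then*

$$
D(\mu\|\pi)-\frac{2\Delta^2}{(m-1)\delta-\Delta}\ \le\ G(m)\ \le\ D(\mu\|\pi). \tag{4}
$$

*Moreover, let $\tau\in(0,1)$ and $\pi(A)\le(1-\tau)\alpha$. There is a test of level $\alpha$ on all of $\mathcal N_1$ that, when the paraphraser is $K$, rejects each $x\in A$ with probability at least $1-\tau$. It then uses at most $1+(\Delta+4\Delta^2/\tau^3)/\delta$ calls in expectation.*

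This budget depends on neither $\alpha$ nor the mixing time.

We now show that $G$ governs FDR control itself, including detectors that do not use e-values. Let each candidate be a document of $r$ passages. A detector may make at most $mr$ calls per document, including one at each original passage.

We call a detector *valid at level $q$* if its FDR is at most $q$ whenever Assumption 1 holds passage by passage. This means that each passage of a non-member has an environment in $\mathcal N_\Gamma$, given $\theta$ and the earlier passages.

Power is evaluated with $\theta$ fixed and at least one member. All passages are then independent and are paraphrased by $K$. They have law $\mu$ in members and law $\pi$ in non-members.

**Theorem 2.** *Fix $m>1$ and $\rho>0$. Let $r\to\infty$, with $q=e^{-\rho r}$ and $\log n=o(r)$.*

*(a) There is a detector, valid at level $q$ and not depending on $(\mu,K,\pi)$, whose power tends to $1$ whenever Assumption 2 holds and $G(m)>\rho$.*

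*(b) If Assumption 2 holds and $G(m)<\rho$, the power of every detector valid at level $q$ tends to $0$.*

## 5 A Solvable Example

### 5.1 Setup

A text has $\ell$ positions, each filled with one of two synonyms, so $\mathcal X=\{0,1\}^\ell$. A one marks the word that the model prefers, and the score $T$ counts the ones. The paraphraser changes one uniformly chosen position. Unseen texts are uniform. In a member, the positions are independent Bernoulli$(z_0)$ with $1/2<z_0<1$.

For $\kappa\ge0$, define

$$
v_\kappa(z)=\min\{v\in[0,z]:\mathrm{kl}(z\|v)\le\kappa\},\qquad
\psi_\kappa(z)=\big(\operatorname{logit}v_\kappa(z)-\gamma\big)_+ .
$$

### 5.2 Results

**Theorem 3.** *For every $\beta>0$,*

$$
\lim_{\ell\to\infty}\frac{G(\beta\ell)}{\ell}=g(\beta):=\inf_{\kappa\ge0}\Big\{\beta\kappa+\int_{1/2}^{z_0}\psi_\kappa(z)\,dz\Big\}.
$$

*The limit is attained by rules that look only at scores. Put $z_\Gamma=\Gamma/(1+\Gamma)$. If $z_0\le z_\Gamma$, then $g\equiv0$. Otherwise $g>0$, and*

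$$
\lim_{\beta\to0}g(\beta)/\beta=\lim_{\beta\to\infty}g(\beta)=\mathrm{kl}(z_0\|z_\Gamma).
$$

**The Influence of the Number of Draws.** For $\Gamma=1$, an oracle that knows $\pi$ obtains evidence $\ell\,\mathrm{kl}(z_0\|1/2)$. CKD obtains any fixed fraction of this, below one, with $O(\ell)$ calls. Rank-based e-values need $e^{\Omega(\ell)}$ calls to obtain any positive fraction.

**The Influence of Paraphraser Quality.** Evidence proportional to the length is available exactly when the odds $z_0/(1-z_0)$ of a preferred word exceed the imperfection $\Gamma$.

## 6 Conclusion

We determined the largest amount of evidence that $m$ calls to a knockoff sampler can provide, and showed that a single chain attains it. This value is also the sharp FDR exponent for long documents. The proofs use only (1), so they apply equally to significance tests based on any finite reversible Markov chain.

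## 7 Limitations

The auditor must supply $\Gamma$, and we do not show that any existing paraphraser achieves a useful value. Assumption 1 can also fail if a non-member is quoted in the training data. Computing or learning the optimal rules is feasible only on a small state space, such as a discretized score, although validity holds for any rules. Theorem 1 concerns expected log evidence under an expected budget. The sharp power statement under a hard budget, Theorem 2, uses many independent passages. We report no experiments on LLMs.

## A Appendix

### A.1 The Proof of Proposition 1

Fix $(p,Q)\in\mathcal N_\Gamma$ and a path $\omega$, and put $x_{N+1}=x_N'$. By (1),

$$
p(x_t)Q(x_t,y_t)\le\Gamma^{\sigma_t}Q(x'_t,y'_t)\,p(x_{t+1}).
$$

Applying this for $t=1,\dots,N$ in turn gives

$$
p(x_1)\prod_tQ(x_t,y_t)\le\Gamma^{\sum\sigma_t}\,p(x'_N)\prod_tQ(x'_t,y'_t).
$$

The probability of $\omega$ is the left side multiplied by $F(\omega)$. Hence

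$$
\mathbb E_{p,Q}E\le\sum_\omega p(x_N')\prod_tQ(x'_t,y'_t)\,B(\omega^*).
$$

Each summand is the probability that rule $B$ produces $\omega^*$ in the environment $(p,Q)$. Reversal is a bijection, so the sum is at most $1$.

Every selected $j$ satisfies $1/|\hat{\mathcal S}|\le qE_j/n$. Summing over the non-members and taking expectations gives $\mathrm{FDR}\le q$. ∎

### A.2 The Proof of Proposition 2

(a) Suppose that $x_t\sim p$ is independent of the earlier signs. Then $(x_t,y_t)$ is exchangeable and independent of those signs. Given the unordered pair, $\epsilon_t$ is uniform, and $x_{t+1}$ is a uniform element of the pair chosen independently of $\epsilon_t$. So $\epsilon_t$ is a fresh fair sign, and $x_{t+1}\sim p$ is independent of $\epsilon_1,\dots,\epsilon_t$. The claim follows by induction.

(b) Here $F(\omega)=2^{-m}$. Let $B$ make $m$ steps and swap a pair $(u,v)$ with probability $\frac12[1+\lambda\operatorname{sign}(T(v)-T(u))]$. Then $B(\omega^*)=\prod_t(1+\lambda\epsilon_t)/2$.

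(c) By the Azuma–Hoeffding inequality, $\sum_t\epsilon_t\ge3bm/4$ with probability at least $1-e^{-mb^2/32}$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, on this event

$$
\log E\ge m(3b^2/8-b^2/4-\gamma)\ge\log(n/q).
$$

Any candidate with $E\ge n/q$ is selected. ∎

### A.3 The Proof of Theorem 1

Let $V\ge0$ denote the right side of (3). We use the minimax theorem (Sion, 1958) in the following form. If a continuous function is convex in one variable on a convex set, and concave in the other on a compact convex set, then $\inf\max=\max\inf$.

**Step 1: no auditor exceeds $V$.** Take a valid auditor with $\mathbb E_{\mu,K}N\le m$, and a null $(p,Q)$ whose objective in (3) is finite. Let call $t$ be made at $z_t$ and return $y_t$. The likelihood ratio of the transcript is

$$
L=\frac{\mu(X)K(X,y_1)}{p(X)Q(X,y_1)}\prod_{t=2}^N\frac{K(z_t,y_t)}{Q(z_t,y_t)}.
$$

Under $(\mu,K)$, the logarithms of the factors are bounded and $N$ is integrable, so $\log L$ is integrable. Also $\mathbb E_{\mu,K}[E/L]\le\mathbb E_{p,Q}E\le1$. Jensen's inequality gives

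$$
\mathbb E_{\mu,K}\log E\le\mathbb E_{\mu,K}\log L
=D(\mu\otimes K\|p\otimes Q)+\mathbb E_{\mu,K}\sum_{t=2}^ND(K_{z_t}\|Q_{z_t}).
$$

Thus $G(m)\le V$.

**Step 2: duality.** Let $\mathcal A=\{(x,y):K(x,y)>0\}$, which is symmetric by Assumption 2. All arrays on pairs below are indexed by $\mathcal A$. Let

$$
\mathcal C=\{s\in\mathbb R^{\mathcal A}:|s(x,y)-s(y,x)|\le\gamma\text{ for all }(x,y)\in\mathcal A\}.
$$

Each $s\in\mathcal C$ defines a null environment through $p\otimes Q\propto e^s\mathbf 1_{\mathcal A}$. For $\nu\in\mathbb R_+^{\mathcal X}$ with $|\nu|=m-1$, put $w=\mu+\nu$ and $\eta=w\otimes K$, and define

$$
\begin{aligned}
\Phi(s,\nu)&=D(\mu\otimes K\|p\otimes Q)+\sum_x\nu(x)D(K_x\|Q_x)\\
&=-h(\mu)-\sum_xw(x)h(K_x)-\langle\eta,s\rangle+\log\sum_{\mathcal A}e^s+\sum_x\nu(x)\log\sum_ye^{s(x,y)}.
\end{aligned}
$$

This function is convex in $s$ and affine in $\nu$. By the minimax theorem, there is a $\nu$ with

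$$
V\le\inf_{s}\max_{\nu'}\Phi(s,\nu')=\inf_s\Phi(s,\nu).
$$

Fix this $\nu$. By the Gibbs variational formula, the last two terms of $\Phi$ sum to

$$
\max_{\zeta,\xi}\big\{\langle\zeta+\xi,s\rangle+h(\zeta)+h(\xi)-h(\nu)\big\},
$$

where $\zeta$ is a probability on $\mathcal A$ and $\xi\ge0$ has row sums $\nu$. Also $\sum_xw(x)h(K_x)=h(\eta)-h(w)$. A second use of the minimax theorem yields $\zeta$ and $\xi$ such that, with $\eta'=\zeta+\xi$,

$$
V\le h(\zeta)+h(\xi)-h(\eta)+h(w)-h(\mu)-h(\nu)+\inf_{s\in\mathcal C}\langle\eta'-\eta,s\rangle.
$$

The last infimum must be finite, because $V\ge0$. Since $\mathcal C$ contains every symmetric array, $\eta-\eta'$ is antisymmetric. Writing $\phi=(\eta-\eta')_+$, we obtain

$$
0\le\phi\le\eta,\qquad \eta-\phi+\phi^{\mathsf T}=\eta'=\zeta+\xi. \tag{5}
$$

The arrays $\phi$ and $\phi^{\mathsf T}$ have disjoint supports, so the infimum equals $-\gamma|\phi|$. Therefore

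$$
V\le\Psi:=h(\zeta)+h(\xi)-h(\eta)+h(w)-h(\mu)-h(\nu)-\gamma|\phi|. \tag{6}
$$

**Step 3: the dual variables are the counts of a chain.** Define a stationary forward rule by

$$
a=\phi/\eta,\qquad c=\zeta/\eta'. \tag{7}
$$

Where a ratio is undefined, including outside $\mathcal A$, take $a=0$ or $c=1$, respectively. Let $P(x,x')$ be the probability, under $K$, that a step from $x$ continues at $x'$.

Apply one step to the mass $w$. By (5), the drawn pairs have mass $\eta$, of which $\phi$ is swapped. The resulting pairs have mass $\eta'$, of which $\zeta$ stops and $\xi$ continues. So $wP=\nu$, that is, $w=\mu+wP$.

The expected visit counts of the chain started from $\mu$ are therefore $w^\circ=\sum_{t\ge0}\mu P^t\le w$. We show that the remainder $u=w-w^\circ$ can be discarded. It satisfies $uP=u$, so it vanishes on transient states. Every state in the support of $w^\circ$ is reachable and has finitely many expected visits, and hence is transient. Thus $u$ and $w^\circ$ have disjoint supports.

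Split $\eta,\phi,\zeta,\xi$ into the parts generated in one step by $w^\circ$ and by $u$. Since $|uP|=|u|$, we have $\zeta^u=0$. Both $\eta^u$ and $\xi^u$ have row sums $u$, while $\eta^\circ$ and $\xi^\circ$ have row sums $w^\circ$ and $\nu^\circ=w^\circ-\mu$. As $h$ is additive over disjoint supports,

$$
\Psi=\Psi^\circ+h(\xi^u)-h(\eta^u)-\gamma|\phi^u|,
$$

where $\Psi^\circ$ is (6) evaluated on the parts generated by $w^\circ$. Gibbs' inequality, applied row by row, gives

$$
h(\xi^u)-h(\eta^u)\le\langle\eta^u-\xi^u,\log K\rangle
=\langle\phi^u-(\phi^u)^{\mathsf T},\log(\pi\otimes K)\rangle\le\gamma|\phi^u|.
$$

The equality uses the common row sums to insert $\log\pi$. The last inequality is Assumption 2. Hence $\Psi^\circ\ge\Psi$.

Replace all arrays by the parts generated by $w^\circ$, and define the rule by (7) again. This changes no decision that the chain can face. Relations (5) and (6) still hold, the arrays are now the expected counts of the chain, and $\mathbb EN=|w|\le m$.

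**Step 4: the chain attains $\Psi$.** Define a stationary backward rule by

$$
\bar a=\phi^{\mathsf T}/\eta',\qquad\bar c(x,y)=\mu(x)/w(x),
$$

with arbitrary values where these are undefined. Sum the log-probabilities of the forward decisions against their expected counts. This gives

$$
\mathbb E\log F(\omega)=[h(\eta)-h(\phi)-h(\eta-\phi)]+[h(\eta')-h(\zeta)-h(\xi)].
$$

Along $\omega^*$, the pairs before swapping have expected counts $\eta'$. Of these, $\phi^{\mathsf T}$ are swapped and $\eta-\phi$ are not. The texts kept are $x_N,\dots,x_1$, with counts $w$. The reversed path stops at $x_1$, with counts $\mu$, and continues at the others, with counts $\nu$. Thus

$$
\mathbb E\log B(\omega^*)=[h(\eta')-h(\phi)-h(\eta-\phi)]+[h(w)-h(\mu)-h(\nu)].
$$

The expected number of swaps is $|\phi|$. Substituting in (2) gives $\mathbb E\log E=\Psi\ge V$. The auditor is valid by Proposition 1, so Step 1 forces equality. ∎

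### A.4 The Proof of Corollary 1

(a) Fix $x$. Put $Q_x=K_x$, and $Q(y,x)=1$ for $y\ne x$. Let $p$ be proportional to $1$ at $x$ and to $K(x,y)$ at $y\ne x$. Then $(p,Q)\in\mathcal N_1$ and $p(x)\ge1/2$. Given $X=x$, the auditor behaves identically under $Q$ and $K$. Validity therefore gives $\mathbb E[E\mid X=x]\le2$.

(b) In (3), take $p=Q_x=(\mu+m\pi)/(m+1)$. The objective is

$$
D(\mu\|p)+mD(\pi\|p)\le\log(m+1)+m\log(1+1/m)\le\log(m+1)+1.
$$

(c) Consider the optimal chain. Let $M=\mathbb EN\in[1,m]$, and let $H$ be the binary entropy. We have $|\eta|=|\eta'|=M$ and $\sum\eta'c=1$. Since $E\le1/F(\omega)$ and $H$ is concave,

$$
G(m)\le\sum\eta H(a)+\sum\eta'H(c)\le M\log2+MH(1/M)\le m\log2+\log(em).
$$

For sharpness, use the paraphraser of Section 5 and let $\mu$ be the point mass at the all-ones text. Each of the first $m$ signs is negative with probability at most $m/\ell$. So the fair-coin chain has

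$$
\mathbb E\log E\ge m\big[(1-m/\ell)\log(1+\lambda)+(m/\ell)\log(1-\lambda)\big].
$$

Let $\ell\to\infty$ and then $\lambda\to1$. ∎

### A.5 The Proof of Corollary 2

The upper bound in (4) follows by taking $(p,Q)=(\pi,K)$ in (3).

For the lower bound, take a null with $\kappa=\max_xD(K_x\|Q_x)<\infty$. Then $Q>0$ on $\mathcal A$, and $p>0$ by (1) and connectedness. Put $t=\log(Q/K)$ on $\mathcal A$ and $b=\kappa/\delta$. For each $x$,

$$
\sum_yK(x,y)\big(e^{t(x,y)}-1-t(x,y)\big)\le\kappa.
$$

All terms are nonnegative, so $e^t-1-t\le b$ everywhere on $\mathcal A$. The left side is at least $t^2/2$ for $t\ge0$, and at least $t^2/(2+|t|)$ for $t\le0$. Hence $-b-\sqrt{2b}\le t\le\sqrt{2b}$.

Let $f=\log(p/\pi)$. Reversibility of both environments gives, on each edge,

$$
f(x)-f(y)=t(y,x)-t(x,y)\le b+2\sqrt{2b}.
$$

As $\min f\le0$, it follows that $\max f\le\Delta(b+2\sqrt{2b})$. The objective in (3) is at least $D(\mu\|p)+(m-1)\kappa$, and hence at least

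$$
D(\mu\|\pi)+\big((m-1)\delta-\Delta\big)b-2\Delta\sqrt{2b}.
$$

Minimizing over $b\ge0$ proves (4).

For the test, apply Theorem 1 and (4) with the stated budget and with $\mu$ the point mass at $x$. This gives a valid $E_x$ such that $R=\pi(x)E_x$ satisfies $\mathbb E[\log R\mid X=x]\ge-\tau^3/2$ under $K$. Validity under $(\pi,K)$ gives $\mathbb E[R\mid X=x]\le1$.

The variable $R-1-\log R$ is nonnegative, has conditional mean at most $\tau^3/2$, and is at least $\tau^2/2$ when $R<1-\tau$. So $\mathbb P(R<1-\tau\mid X=x)\le\tau$.

On seeing $X=x\in A$, run this auditor and reject if $\pi(x)E_x\ge1-\tau$. Do not reject outside $A$. Under any null, Markov's inequality bounds the rejection probability by $\sum_{x\in A}\pi(x)/(1-\tau)\le\alpha$. ∎

### A.6 The Proof of Theorem 2

**(a)** Call a stationary rule *regular* if all its probabilities are rational and lie in $(0,1)$. Call $\mathbb EN$ the *cost* of a pair of rules, and $\mathbb E\log E$ its *gain*.

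Fix a regular backward rule. The visit counts are $\mu(I-P)^{-1}$, and $-\mathbb E\log F=\sum\eta H(a)+\sum\eta'H(c)$. Therefore cost and gain are continuous in $(\mu,K,a,c)$ wherever $P$ has spectral radius below $1$. This always holds for regular forward rules.

*A good regular pair exists.* By (3), $G$ is finite and concave, and hence continuous on $(1,\infty)$. If $G(m)>\rho$, choose $m'<m$ with $G(m')>\rho$, and take the pair built in A.3 for $m'$. Its reachable states are transient, and from every other state it stops at once by (7). So its matrix $P$ has spectral radius below $1$.

First perturb the backward rule to a regular one. The gain changes arbitrarily little, because every backward decision with positive expected count has positive probability. Then perturb the forward rule. We obtain a regular pair with cost below $m$ and gain above $\rho$.

*The detector.* List the regular pairs so that each appears infinitely often. Put $r_0=\lceil\sqrt r\rceil$. For each document, make the required call at every passage and then proceed as follows.

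1. Estimate $\mu$ from the first $r_0$ passages. Estimate $K$ from $r_0$ calls at each text of $\mathcal X$, using the first passage's paraphraser.
2. Choose the least $k\le r$ whose pair has estimated cost below $m-1/k$ and estimated gain above $\rho+1/k$.
3. Run that pair on each remaining passage, using the required call as its first draw. Let $E_j$ be the product of the outputs.

Set $E_j=0$ if no $k$ qualifies or the budget runs out. Finally, apply e-BH.

For a non-member, Proposition 1 and successive conditioning on the passages give $\mathbb EE_j\le1$. Truncation at the budget can only decrease $E_j$. So the detector is valid at level $q$.

*Power.* Some index $k^*$ has true cost below $m-1/k^*$ and true gain above $\rho+1/k^*$. For a member, the estimates for the first $k^*$ pairs are consistent. With probability tending to $1$, the chosen index is therefore at most $k^*$, its true cost is below $m-1/(2k^*)$, and its true gain is above $\rho+1/(2k^*)$.

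Apply the law of large numbers to each of these finitely many pairs. The first step uses $o(r)$ calls. So with probability tending to $1$, the budget suffices and

$$
\log E_j\ge\big(\rho+1/(4k^*)\big)r\ge\log(n/q).
$$

The member is then selected. This bound is the same for every member, so the power tends to $1$.

**(b)** By (3), there is a null $(p,Q)$ with objective $v<\rho$. Fix $\rho'\in(v,\rho)$ and a member $j$. Let $\mathbb P_1$ be the law under which power is evaluated. Let $\mathbb P_0$ differ only in that document $j$ is a non-member, with i.i.d. passages from $p$ and paraphraser $Q$. Selecting $j$ then makes the false discovery proportion at least $1/n$, so $\mathbb P_0(j\in\hat{\mathcal S})\le nq$.

We may assume that the $r$ required calls are made first. The log-likelihood ratio $\Lambda$ of the whole transcript has two parts. The first is a sum of $r$ bounded i.i.d. terms with mean $D(\mu\otimes K\|p\otimes Q)$. The second has at most $(m-1)r$ bounded terms, each with conditional mean at most $\max_xD(K_x\|Q_x)$.

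After centering, these terms form a martingale with variance $O(r)$. Hence $\mathbb P_1(\Lambda>\rho'r)=O(1/r)$, and

$$
\mathbb P_1(j\in\hat{\mathcal S})\le O(1/r)+e^{\rho'r}nq\longrightarrow0
$$

uniformly in $j$. ∎

### A.7 The Proof of Theorem 3

The function $v_\kappa$ is nondecreasing, because $\mathrm{kl}(z\|v)$ increases in $z$ for $z\ge v$. So $\psi_\kappa$ is nondecreasing, vanishes for $z\le1/2$, and is at most $(\operatorname{logit}z)_+$. Write $v_k=v_\kappa(k/\ell)$ and $I(\kappa)=\int_{1/2}^{z_0}\psi_\kappa$.

**Lower bound.** Under $K$, the score moves from $k$ to $k-1$ with probability $k/\ell$, and to $k+1$ otherwise. This chain on $\{0,\dots,\ell\}$ satisfies Assumption 2. Any pair of rules for it is also a pair of rules on texts, with the same cost and gain, and is valid by Proposition 1. It therefore suffices to bound (3) for the score chain.

Take a null $(p,Q)$ on scores whose largest row divergence is $\kappa<\infty$. Data processing gives $Q(k,k-1)\ge v_k$. For $1\le k<\ell$, it follows that $Q(k+1,k)\ge v_k$ and $Q(k,k+1)\le1-v_k$. By (1),

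$$
p(k+1)\,v_k\le\Gamma\,p(k)(1-v_k).
$$

Iterate from the first index at which $\psi_\kappa(k/\ell)>0$, bounding $p$ there by $1$. This gives

$$
\log\frac1{p(k)}\ge\sum_{i<k}\psi_\kappa(i/\ell)\ge\ell I(\kappa)-\operatorname{logit}(z_0)\,(z_0\ell-k+1)_+ .
$$

A member's score has entropy at most $\log(\ell+1)$, mean $z_0\ell$, and standard deviation $O(\sqrt\ell)$. Uniformly in $\kappa$, the objective in (3) is therefore at least

$$
\ell I(\kappa)+(\beta\ell-1)\kappa-O(\sqrt\ell)\ge(\ell-1/\beta)\,g(\beta)-O(\sqrt\ell).
$$

**Upper bound.** Fix $\kappa\ge0$. We build a null on the full text space. Put $d_k=k/\ell$ if $k\le\ell/2$ or $k=\ell$, and $d_k=\max(v_k,1/2)$ otherwise. At a text of score $k$, let $Q$ flip a uniformly chosen one with probability $d_k$, and a uniformly chosen zero otherwise. Then $D(K_x\|Q_x)=\mathrm{kl}(k/\ell\|d_k)\le\kappa$.

The ratios $o_k=(1-d_{k-1})/d_k$ are nonincreasing and lie in $[1/\ell,\ell]$. Define a law $\bar p$ on scores by letting $\bar p_k/\bar p_{k-1}$ be the point of $[o_k/\Gamma,\Gamma o_k]$ nearest to $1$. Let $p$ spread $\bar p_k$ uniformly over the texts of score $k$. The flow between adjacent score levels is shared equally among their edges, so $(p,Q)\in\mathcal N_\Gamma$.

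The law $\bar p$ has a mode $k_0\in\{\lfloor\ell/2\rfloor,\lceil\ell/2\rceil\}$, of mass at least $1/(\ell+1)$. For $k_0<i<\ell$,

$$
\log(\bar p_{i-1}/\bar p_i)\le(\operatorname{logit}d_i-\gamma)_+=\psi_\kappa(i/\ell).
$$

Fix $0<\tau<1-z_0$. For $k_0\le k\le(z_0+\tau)\ell$, summing gives

$$
\log(1/\bar p_k)\le\ell\int_{1/2}^{z_0+\tau}\psi_\kappa+O(\log\ell).
$$

For all other $k$ we have $\log(1/\bar p_k)=O(\ell\log\ell)$, and these scores have total $\mu$-probability $e^{-\Omega(\ell)}$.

Both $\mu$ and $p$ are uniform given the score, so $D(\mu\|p)\le\mathbb E_\mu\log(1/\bar p_{T(X)})$. By (3), $G(\beta\ell)\le D(\mu\|p)+\beta\ell\kappa$. Divide by $\ell$, let $\ell\to\infty$ and then $\tau\to0$, and minimize over $\kappa$. This gives $\limsup G(\beta\ell)/\ell\le g(\beta)$.

**The limits.** If $z_0\le z_\Gamma$, then $I(0)=0$ and $g\equiv0$. Otherwise put $d^*=\mathrm{kl}(z_0\|z_\Gamma)$. The function $I$ is nonincreasing, and $I(\kappa)>0$ exactly when $\kappa<d^*$. As $\kappa\downarrow0$, monotone convergence gives

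$$
I(\kappa)\uparrow I(0)=\int_{z_\Gamma}^{z_0}(\operatorname{logit}z-\gamma)\,dz=d^*.
$$

For every $0<\kappa<d^*$, we therefore have

$$
\min\{\beta\kappa,\,I(\kappa)\}\le g(\beta)\le\min\{\beta d^*,\,d^*\}.
$$

This proves that $g>0$ and gives both limits. ∎
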